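# How Many Reweighted Predictors Determine All the Others?

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to prepare for demographic shift is to train a dictionary of predictors under different weightings of the protected groups. We ask how large it must be for its outputs to determine the Bayes predictor under every other weighting, whatever the data distribution. With $M$ groups, counting parameters suggests $2M-1$. We show that the answer is $3M-O(\log M)$. An explicit design uses $3M-3$ predictors, or $3M-4$ when $M$ is odd, and a topological obstruction makes it exactly optimal for infinitely many $M$. For $M\ge3$, independently sampled weightings give the same guarantee almost surely if and only if there are at least $4M-6$ of them. For inexact predictors, a linear program decodes $O(M)$ outputs and amplifies their error by a factor of order $M$, which is optimal for weights in $[1/2,3/2]$. Wherever reweighting changes the prediction at all, the outputs also reveal the posterior of the sensitive attribute. If this holds almost everywhere, they determine an optimal fair predictor, even when their only fair convex mixture is constant.

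## 1 Introduction

Taturyan, Laclau and Clémençon [1] interpret group fairness as stability under changes in the composition of the population. Their method samples several compositions, trains an unconstrained predictor for each, and searches the convex hull of this dictionary for a stable predictor. They point out that this solves a surrogate of their original problem. They also observe that the hull can be too small, and enlarge it with predictors trained on flipped labels.

A poor convex hull has two possible explanations: the dictionary lacks information, or averaging fails to use it. This suggests a question. *How many reweighted predictors contain everything that further reweighting could reveal?* We allow any rule for combining their outputs and make no assumption on the distribution.

**Contributions.** We define complete dictionaries and relate them to a class of quadratic forms (Section 2). We then determine their minimal size up to an additive $O(\log M)$, and exactly for infinitely many $M$, including all $M\le7$. We also find the exact thresholds for random weightings (Section 3). For estimated predictors, we give a decoder with optimal error amplification (Section 4). Finally, we use it to solve the original constrained problem of [1] (Section 5). Proofs are in the Supplementary Material.

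**Related works.** In multiple-source adaptation, Mansour, Mohri and Rostamizadeh [2] show that convex combinations of source predictors can fail, and weight the predictors by the source densities instead. Cortes et al. [3] replace the densities by a domain classifier. Formula (1) below is their combining rule. Our decoder receives neither the densities nor such a classifier. Ensembles also serve as substitutes for retraining in data mixing [4, 5]. There, one Bayes predictor per source suffices when all sources have the same feature law [4]. We do not assume this, since it would make demographic parity automatic.

The closest mathematical results concern phase retrieval. Through a change of variables, a theorem of Evans and Lai [6] gives a sufficient size of $4M-6$. This is the best bound we know how to extract from earlier work. We improve it for every $M\ge3$ and reach the optimal leading constant, by exploiting the nonnegativity of probabilities. Our lower bound is a reduction to nonsingular symmetric bilinear maps, which Hopf [7] linked to embeddings of projective spaces; we use the bounds of Wang and Xu [8]. Identification of one fixed object from generic measurements is treated in [9]. Our noise analysis uses the small-ball method [10].

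**Notation.** There are $M\ge2$ groups, and $d=M-1$. A vector $v\in\mathbb R^M$ is identified with the linear form $v(w)=\sum_gv_gw_g$, so $uv$ denotes a quadratic form. We write $\mathbf 1=(1,\dots,1)$ and $\mathcal W=[1/2,3/2]^M$. The letter $C$ denotes absolute constants.

## 2 Defining complete dictionaries

### 2.1 Background and preliminaries

Let $(X,G,Y)\sim\mathcal D$, with $G\in[M]$, $Y\in\{0,1\}$ and $p_g=\mathbb P(G=g)>0$. For $w\in(0,\infty)^M$, let $\mathcal D_w$ have density $w_G/p(w)$ with respect to $\mathcal D$. This changes the group proportions and preserves the law of $(X,Y)$ given $G$. It is Perturbation 1 of [1], written for $M$ groups.

The *profile* of a feature value $x$ is $\theta(x)=(a_x,b_x)$, where
$$a_{x,g}=\mathbb P(G=g,Y=1\mid X=x),\qquad b_{x,g}=\mathbb P(G=g\mid X=x).$$
Profiles range over the polytope $\Theta=\{(a,b):0\le a\le b,\ b(\mathbf 1)=1\}$, with coordinatewise inequalities. By Bayes' rule, the regression function of $\mathcal D_w$ is
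$$\eta_w(x)=F_{\theta(x)}(w),\qquad F_{(a,b)}(w)=\frac{a(w)}{b(w)}.\tag{1}$$
Rescaling $w$, or the pair $(a,b)$, does not change this value.

### 2.2 Completeness of a design

A *design* is a list of weights $w^1,\dots,w^K\in(0,\infty)^M$. Its *dictionary* is $\boldsymbol\eta=(\eta_{w^1},\dots,\eta_{w^K})$.

**Definition 1 (Completeness).** A design *determines* $F_\theta$ if every $F_{\theta'}$, $\theta'\in\Theta$, that agrees with $F_\theta$ on the design agrees with it everywhere. It is *complete* if it determines $F_\theta$ for all $\theta\in\Theta$. We denote by $K^\star(M)$ the smallest size of a complete design.

For a complete design, one rule computes $\eta_w(x)$ from $\boldsymbol\eta(x)$ and $w$, for all $x$ and all $\mathcal D$.

For an incomplete design, no procedure can do so, even one that knows the whole function $\boldsymbol\eta$, the law of $X$ and $p$. Indeed, let $X\in\{0,1\}$ with $\mathbb P(X=0)<\min_gp_g$, and place either of two confusable profiles at $0$. On $\{X=1\}$, set $Y=0$ and assign the remaining mass of each group. The two distributions supply identical inputs but have different $\eta_w$ for some $w$.

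For $\theta=(a,b)$ and $\theta'=(a',b')$, put
$$q_{\theta,\theta'}=ab'-a'b=bb'\,(F_\theta-F_{\theta'}).$$
A design is complete exactly when no nonzero $q_{\theta,\theta'}$ vanishes on it. The next lemma supplies many such forms.

**Lemma 1 (Realizable forms).** Let $b\in(0,\infty)^M$ and $\ell,u,v\in\mathbb R^M$. Then $\ell b+uv$ is a positive multiple of $q_{\theta,\theta'}$ for some $\theta,\theta'\in\Theta$.

## 3 From a few predictors to all of them

### 3.1 Optimal designs

Fix any real numbers $s_1<\dots<s_{3d-1}$. The *alternating design* consists of the $3d-1=3M-4$ weights
$$w^k_g=1+\frac{(-1)^k\,s_k^{\,g-1}}{2\,(1+s_k^2)^{(d-1)/2}}\quad(g\le d),\qquad w^k_M=1.\tag{2}$$
They all lie in $\mathcal W$.

**Theorem 1 (Size of a complete dictionary).**

1. *Construction.* The alternating design together with $\mathbf 1$ is complete. If $M$ is odd, the alternating design alone is complete. Hence $K^\star(M)\le3M-3$, and $K^\star(M)\le3M-4$ for odd $M$.
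2. *Lower bound.* We have $K^\star(M)\ge3M-O(\log M)$.
3. *Exact values.* The construction is optimal for $M=2$ and $M=3$, and for $M=2^j+2$ and $M=2^j+3$ with $j\ge1$.

**Example 1.** For three groups, (2) gives five points on a circle. Exactly one conic passes through them, and its equation is not of the form $q_{\theta,\theta'}=0$ for any two profiles. So five predictors suffice, whereas the corresponding phase retrieval problem needs six measurements [6, Theorem 2.4].

### 3.2 Random designs

The dictionary of [1] is sampled independently. Its threshold depends on whether we want a guarantee for one profile or for all profiles.

**Theorem 2 (Independent sampling).** Let $w^1,\dots,w^K$ be i.i.d., with a density that is positive on some open set.

1. *One profile.* If $K\ge2M-1$, each fixed $F_\theta$ is determined almost surely. If $K\le2M-2$, no design determines any nonconstant $F_\theta$ with $0<a<b$.
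2. *All profiles.* For $M\ge3$, the design is complete almost surely if and only if $K\ge4M-6$.

The theorem also covers densities on the simplex of group proportions, since each weight may be multiplied by an independent random scale. Part 1 is the usual count for rational interpolation and is included for comparison.

| $M$ | 2 | 3 | 4 | 5 | 6 | 7 | 10 | large |
|---|---|---|---|---|---|---|---|---|
| One profile, random design | 3 | 5 | 7 | 9 | 11 | 13 | 19 | $2M-1$ |
| All profiles, best design | 3 | 5 | 9 | 11 | 15 | 17 | 27 | $3M-O(\log M)$ |
| All profiles, almost every design | 3 | 6 | 10 | 14 | 18 | 22 | 34 | $4M-6$ |

**Remark (On equal opportunity).** Perturbation 2 of [1] reweights only the positive examples. The odds of the regression function are then $a_x(w)/\mathbb P(Y=0\mid X=x)$, which is linear in $w$. A design is complete for that perturbation exactly when it spans $\mathbb R^M$, so the threshold is $M$.

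## 4 Methodology: decoding with a linear program

### 4.1 Problem formulation

We now have only estimates $\hat\eta_1,\dots,\hat\eta_K$. As in the regression-rate assumption of [1], suppose that
$$\max_{k\le K}\ \mathbb E\,|\hat\eta_k(X)-\eta_{w^k}(X)|\le\rho.\tag{3}$$
The errors are otherwise arbitrary, and $\rho$ includes any misspecification of the models. Clearing denominators, as is classical in rational fitting, gives a linear program.

> **Algorithm 1 (Decoding at a point $x$).**
> 1. Evaluate $y_k=\hat\eta_k(x)$ for $k\le K$.
> 2. Let $\hat\theta(x)=(\hat a_x,\hat b_x)$ minimize $\sum_k|a(w^k)-y_k\,b(w^k)|$ over $(a,b)\in\Theta$.
> 3. For any requested $w$, return $\hat\eta_w(x)=\hat a_x(w)/\hat b_x(w)$.

Ties may be broken by any measurable rule, for instance by least Euclidean norm. For a complete design and exact inputs, the minimum is zero and the algorithm returns $\eta_w(x)$ exactly.

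### 4.2 Convergence rates

We make no claim about the conditioning of the alternating design. A constant factor more predictors, however, gives optimal rates.

**Theorem 3 (Error amplification).**

1. *Upper bounds.* Let $K\ge CM$ weights be drawn independently and uniformly from $\mathcal W$. With probability at least $1-e^{-K/C}$, the following hold for all $\mathcal D$ and all estimates satisfying (3):
$$\mathbb E\,\|\hat\eta_\cdot(X)-\eta_\cdot(X)\|_{L^2(\mathcal W)}\le C\rho,\qquad \mathbb E\sup_{w\in\mathcal W}|\hat\eta_w(X)-\eta_w(X)|\le CM\rho.$$
Here $\mathcal W$ carries the uniform probability measure.
2. *Optimality.* Let $0<\rho\le1/M$. Take any design in $\mathcal W$, of any size, and any procedure that receives the estimates, the law of $X$ and $p$. There are a distribution and estimates satisfying (3) for which its output obeys
$$\mathbb E\sup_{w\in\mathcal W}|\hat\eta_w(X)-\eta_w(X)|\ge M\rho/432.$$

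On average over the weights, decoding thus matches the accuracy of the trained predictors up to a constant. Uniformity over the weights costs a factor $M$, and a larger design in $\mathcal W$ cannot remove it.

## 5 Consequences for fair prediction

For $\theta=(a,b)$, let $\kappa(\theta)=\|a-a(\mathbf 1)b\|_1$. Then $\kappa(\theta(x))=0$ exactly when $G$ and $Y$ are independent given $X=x$, or equivalently when $\eta_w(x)$ does not depend on $w$.

**Lemma 2 (Recovering the profile).** For all $\theta,\theta'\in\Theta$,
$$\kappa(\theta)\,\|\theta-\theta'\|_1\le600\,\sup_{\mathcal W}|F_\theta-F_{\theta'}|.$$

At every $x$, therefore, either reweighting has no effect or a complete dictionary discloses $\mathbb P(G=\cdot\mid X=x)$. This happens although none of its members takes $G$ as an input or is trained to predict it.

Let $\Pi$ be a law on $\mathcal W$ and let $t\in[0,1]$. Let $L$ be a loss with values in $[0,1]$, convex and Lipschitz in the prediction. Set
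$$R(h)=\mathbb E\,L(h(X),Y),\qquad \mathcal C(h)=\mathbb E_{w\sim\Pi}\big(\mathbb E_{\mathcal D_w}h(X)-t\big)^2.$$
The original problem of [1], taken over all measurable $h$ with values in $[0,1]$, is
$$R^\star=\min\{R(h):\mathcal C(h)\le\delta\}.\tag{P}$$
Following the plug-in approach to fair learning (see, e.g., [11]), define
$$\hat R(h)=\mathbb E\big[\hat a_X(\mathbf 1)L(h(X),1)+(1-\hat a_X(\mathbf 1))L(h(X),0)\big],$$
$$\hat{\mathcal C}(h)=\mathbb E_{w\sim\Pi}\Big(\mathbb E\big[(h(X)-t)\,\hat b_X(w)\big]\big/p(w)\Big)^2.$$
Besides the estimated dictionary, these use only $p$ and the law of $X$, which we treat as known. Both (P) and its plug-in version have minimizers, by convexity and weak compactness in $L^2$.

**Theorem 4 (Solving the original problem).**

1. *Exact dictionary.* If the design is complete and $\kappa(\theta(X))>0$ almost surely, then (P) has a solution that is a function of $\boldsymbol\eta(x)$ alone.
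2. *Estimated dictionary.* Work on the event of Theorem 3.1, with estimates satisfying (3). Fix $\delta,\kappa_0>0$ and put $\xi=4\,\mathbb P(\kappa(\theta(X))<\kappa_0)+CM\rho/\kappa_0$. Any minimizer $\hat h$ of $\hat R$ subject to $\hat{\mathcal C}\le\delta$ satisfies
$$\sqrt{\mathcal C(\hat h)}\le\sqrt\delta+3\xi,\qquad R(\hat h)\le R^\star+2\xi+3\xi/\sqrt\delta.$$

Some condition on $\kappa$ is needed to recover the profile. When $G$ and $Y$ are independent given $X$, all members of the dictionary equal $\mathbb E[Y\mid X]$, whatever $b_x$ is.

**Example 2 (What averaging loses).** Take two groups of equal size with base rates $1/2+\tau$ and $1/2-\tau$, where $0<\tau<1/4$. Let $X=(X_G,X_Y)$ equal $(G,Y)$ with probability $1-\varepsilon$, and an independent uniform pair otherwise. Use the squared loss, $t=1/2$, $\delta=0$ and uniform $\Pi$. Feasibility then means that both groups have mean prediction $1/2$.

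As $\varepsilon\to0$, we have $\eta_w\to X_Y$ uniformly on $\mathcal W$. For small $\varepsilon$, every $\eta_w$ therefore has a strictly larger mean in group 1. The only feasible convex mixture of these predictors and of constants is the constant $1/2$, whose risk is $1/4$.

At $\varepsilon=0$, the predictor
$$h(1,0)=0,\qquad h(1,1)=\tfrac1{1+2\tau},\qquad h(2,0)=\tfrac{2\tau}{1+2\tau},\qquad h(2,1)=1$$
is feasible and has risk $2\tau^2/(1+2\tau)$. The constraints form an invertible linear system in the two interior values, so $R^\star<2\tau^2$ for small $\varepsilon>0$. Moreover $\kappa>0$ everywhere, because each conditional odds ratio of $(G,Y)$ tends to $0$ or $\infty$.

By Theorems 1 and 4, a feasible function of three reweighted predictors has risk below $2\tau^2$. Feasible convex mixtures of any number of them have risk $1/4$. This comparison does not cover the label-flipped components of [1].

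## 6 Conclusion and perspectives

About three predictors per group are necessary and sufficient to determine the Bayes predictor for every demographic composition. A constant multiple of this number allows decoding with optimal error amplification. The outputs can support optimal fair prediction, and can also expose the posterior of the sensitive attribute.

We have not determined the additive term in $K^\star(M)$ for every $M$. The first case left open is $M=8$. We also do not know whether $3M+O(1)$ predictors can achieve the rates of Theorem 3.

## Organization of the Supplementary Material

- Appendix A proves Lemma 1 and Theorems 1 and 2.
- Appendix B proves both parts of Theorem 3.
- Appendix C proves Lemma 2 and Theorem 4.

## A Proofs for Sections 2 and 3

### A.1 Realizable forms

*Proof of Lemma 1.* Set
$$a=\tfrac12b+\varepsilon u,\qquad b'=b+\varepsilon v,\qquad a'=\tfrac12b'+\varepsilon u-\varepsilon^2\ell.$$
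Expanding gives $ab'-a'b=\varepsilon^2(\ell b+uv)$. For small $\varepsilon>0$, we have $0<a<b$ and $0<a'<b'$. Dividing the two pairs by $b(\mathbf 1)$ and $b'(\mathbf 1)$ puts them in $\Theta$. ∎

### A.2 The alternating design

*Proof of Theorem 1.1.* Suppose that $q=q_{\theta,\theta'}$ vanishes on the design. We must show that $q=0$.

*Step 1: decomposition.* Define
$$u=a'-a'(\mathbf 1)\,b',\qquad v=b'-b,\qquad \ell=a-a'+a'(\mathbf 1)\,v.$$
Then $q=\ell b'+uv$ and $u(\mathbf 1)=v(\mathbf 1)=0$. Put $c=\ell(\mathbf 1)=q(\mathbf 1)$.

Let $S(s)=4(1+s^2)^{d-1}$. For $f\in\mathbb R^M$, let $P_f(s)=\sum_{g\le d}f_gs^{g-1}$. The pair $(P_f,f(\mathbf 1))$ determines $f$, and by (2),
$$f(w^k)=f(\mathbf 1)+(-1)^kP_f(s_k)/\sqrt{S(s_k)}.$$
Consequently
$$0=S(s_k)\,q(w^k)=A(s_k)+(-1)^k\sqrt{S(s_k)}\,B(s_k),\tag{4}$$
where
$$A=cS+P_\ell P_{b'}+P_uP_v,\qquad B=P_\ell+cP_{b'}.$$
These polynomials have degrees at most $2d-2$ and $d-1$, respectively.

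*Step 2: alternation.* Let $n=3d-1$ and $\lambda_k=\prod_{j\ne k}|s_k-s_j|^{-1}$. The polynomial $AB$ has degree at most $n-2$, so its divided difference at the $n$ nodes is zero:
$$\sum_{k=1}^n(-1)^k\lambda_kA(s_k)B(s_k)=0.$$
Substituting (4) gives
$$\sum_{k=1}^n\lambda_k\sqrt{S(s_k)}\,B(s_k)^2=0.$$
Thus $B$ vanishes at every node, and by (4) so does $A$. Since $n$ exceeds both degrees, $A=B=0$. This means
$$P_\ell=-cP_{b'},\qquad P_uP_v=-c\,(S-P_{b'}^2).\tag{5}$$

*Step 3: the constant $c$ is zero.* If $\mathbf 1$ belongs to the design, then $c=q(\mathbf 1)=0$.

Otherwise $M$ is odd, so $d-1$ is odd. Since $b'$ is a probability vector, $P_{b'}^2\le(1+s^2)^{d-1}$ on $\mathbb R$, and hence $S-P_{b'}^2\ge3(1+s^2)^{d-1}$. So $S-P_{b'}^2$ has degree exactly $2d-2$ and no real root. If $c\ne0$, then by (5) the polynomial $P_u$ has degree exactly $d-1$ and no real root. This is impossible in odd degree.

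*Step 4: conclusion.* With $c=0$, (5) gives $P_\ell=0$ and $P_uP_v=0$. The forms $\ell,u,v$ all vanish at $\mathbf 1$. Hence $\ell=0$, and $u=0$ or $v=0$. Therefore $q=0$. ∎

### A.3 The lower bound

A bilinear map is *nonsingular* if it vanishes only when one of its arguments is zero. Let $N(d)$ be the least $N$ for which there is a nonsingular symmetric bilinear map $\mathbb R^d\times\mathbb R^d\to\mathbb R^N$. Fixing one argument shows that $N(d)\ge d$. We use the following result.

**Theorem (Wang and Xu [8, Theorem 2.1 and Section 5]).** We have $N(d)\ge2d-O(\log d)$. For $j\ge1$, we have $N(d)=2d-1$ if $d=2^j+1$, and $N(d)=2d-2$ if $d=2^j+2$.

*Proof of Theorems 1.2 and 1.3.* We show that
$$K^\star(M)\ge M+N(M-1).\tag{6}$$
Take a complete design. Let $b_0$ be the form $w\mapsto\sum_gw_g$, and rescale the weights so that $b_0(w^k)=1$. By Lemma 1, any form $\ell b_0+uv$ that vanishes on the design is identically zero.

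Taking $u=v=0$ shows that the space
$$V=\{(\ell(w^k))_{k\le K}:\ell\in\mathbb R^M\}\subset\mathbb R^K$$
has dimension $M$. Let $U=\{u\in\mathbb R^M:u_M=0\}$, and consider the symmetric bilinear map
$$U\times U\to\mathbb R^K/V,\qquad(u,v)\mapsto\big(u(w^k)v(w^k)\big)_{k\le K}\bmod V.$$
If $(u,v)$ maps to zero, then some $\ell b_0+uv$ vanishes on the design, and so is zero. Thus $b_0$ divides $u$ or $v$. No nonzero element of $U$ is a multiple of $b_0$, so $u=0$ or $v=0$. The map is nonsingular and its target has dimension $K-M$, which proves (6).

The cited theorem now gives part 2. It also gives $K^\star(M)\ge3M-3$ for $M=2^j+2$, and $K^\star(M)\ge3M-4$ for $M=2^j+3$. Finally, $N(d)\ge d$ gives $K^\star(2)\ge3$ and $K^\star(3)\ge5$. These values match the construction. ∎

### A.4 Random designs

*Proof of Theorem 2.1.* Fix $\theta=(a,b)$. The space $\{ab'-a'b:a',b'\in\mathbb R^M\}$ has dimension at most $2M-1$, because $(a',b')=(a,b)$ gives zero. Consider its subspace of forms vanishing at the weights drawn so far. A nonzero polynomial almost surely does not vanish at a fresh weight, so each draw lowers the dimension of this subspace until it is zero. This proves sufficiency.

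Now let $K\le2M-2$. The conditions $a'(w^k)=F_\theta(w^k)\,b'(w^k)$ and $b'(\mathbf 1)=1$ are at most $2M-1$ linear equations in $2M$ unknowns. Their solutions contain a line through $\theta$. If $0<a<b$, this line contains some $\theta'\in\Theta$ other than $\theta$. If $F_\theta$ is nonconstant, then $\kappa(\theta)>0$, and Lemma 2 gives $F_{\theta'}\ne F_\theta$. ∎

For the second part we use the following result.

**Theorem (Evans and Lai [6, Theorems 2.4 and 2.5]).** Let $M\ge3$ and $K\ge4M-6$. Almost every $(w^1,\dots,w^K)\in(\mathbb R^M)^K$ has the following property. If $x,y\in\mathbb C^M$ and $|x(w^k)|=|y(w^k)|$ for all $k$, then $x$ is a unimodular multiple of $y$ or of $\bar y$.

*Proof of Theorem 2.2. Sufficiency.* Put $x=(a+b')+i(a'-b)$ and $y=(a-b')+i(a'+b)$. For real $w$,
$$4q_{\theta,\theta'}(w)=|x(w)|^2-|y(w)|^2.$$
For almost every design, the cited theorem shows that this expression vanishes everywhere as soon as it vanishes on the design.

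*Necessity.* It is enough to treat $K=4M-7$. Let the density be positive on an open set $O$. We construct a nonempty open set of incomplete designs in $O^K$.

Fix $w^\circ\in O$, let $b=b_0$, and choose independent forms $u,v$ vanishing at $w^\circ$. If $M\ge4$, let $\ell$ also vanish at $w^\circ$ and be independent of $u,v$. If $M=3$, let $\ell=u+v$. The four forms span a space of dimension $r=\min(M,4)$, and $q=\ell b+uv$ has rank $r$. For $M=3$, this follows from $q=(u+b)(v+b)-b^2$. Since $r\ge3$, the form $q$ is irreducible over $\mathbb C$.

We have $q(w^\circ)=0$ and $\nabla q(w^\circ)=b(w^\circ)\ell\ne0$. So $Z=\{w\in O:q(w)=0\}$ contains a manifold of dimension $M-1$. The common zeros of two coprime polynomials have dimension at most $M-2$. Hence every quadratic form vanishing on $Z$ is a multiple of $q$.

Let $T$ be the image of the differential of $(\ell,b,u,v)\mapsto\ell b+uv$ at the chosen point. It consists of the quadratic forms in the ideal generated by $r$ independent linear forms. Therefore $q\in T$ and
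$$\dim T=\binom{M+1}2-\binom{M-r+1}2=4M-6.$$
The restriction of $T$ to $Z$ has dimension $4M-7=K$. We can thus choose $w^1,\dots,w^K\in Z$ for which evaluation $T\to\mathbb R^K$ is onto.

The map $(\ell,b,u,v)\mapsto((\ell b+uv)(w^k))_k$ then vanishes at the chosen point and is a submersion there. By the implicit function theorem, every nearby design lies in the zero set of a nearby form $\tilde\ell\tilde b+\tilde u\tilde v$. This form is nonzero and $\tilde b$ is positive, so by Lemma 1 the design is incomplete. ∎

## B Proofs for Section 4

### B.1 Upper bounds

*Proof of Theorem 3.1.* Write $\|\cdot\|_2$ for the norm of $L^2(\mathcal W)$.

*Step 1: the design controls $\|q\|_2$.* The Carbery–Wright inequality [12] states that, for a nonzero polynomial $q$ of degree at most two and $w$ uniform on a convex body,
$$\mathbb P\big(|q(w)|\le s\|q\|_2\big)\le C\sqrt s\qquad(s>0).$$
So there is an absolute $c_0>0$ such that $\mathbb P(|q(w)|\ge c_0\|q\|_2)\ge1/2$.

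The sets $\{w:q_{\theta,\theta'}(w)^2\ge s\}$ are defined by one polynomial inequality of bounded degree with $4M+1$ real parameters. By [13], such a class has VC dimension $O(M)$. For $K\ge CM$, the Vapnik–Chervonenkis inequality shows that, with probability at least $1-e^{-K/C}$, each of these sets has empirical frequency within $1/4$ of its probability. On this event,
$$\frac1K\sum_k|q_{\theta,\theta'}(w^k)|\ge\frac{c_0}4\|q_{\theta,\theta'}\|_2\qquad\text{for all }\theta,\theta'\in\Theta.\tag{7}$$

*Step 2: $\|q\|_2$ controls the supremum.* For $z$ uniform on $[-1,1]^M$, write
$$q(\mathbf 1+z/2)=q_0+m(z)+z^\top Qz-\tfrac13\operatorname{tr}Q,$$
with $Q$ symmetric. Orthogonality gives
$$\|q\|_2^2=q_0^2+\frac13\sum_gm_g^2+\frac4{45}\sum_gQ_{gg}^2+\frac29\sum_{g\ne g'}Q_{gg'}^2.$$
With $|m|$ the Euclidean norm and $\|Q\|_F$ the Frobenius norm, it follows that
$$\sup_{\mathcal W}|q|\le|q_0|+\sqrt M\,|m|+(M+\sqrt M)\|Q\|_F\le CM\|q\|_2.\tag{8}$$

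*Step 3: the linear program.* Fix $x$. Write $\theta=\theta(x)$, $\hat\theta=\hat\theta(x)$ and
$$\varepsilon(x)=\frac1K\sum_k|y_k-F_\theta(w^k)|.$$
Every denominator $b(w)$ lies in $[1/2,3/2]$ on $\mathcal W$. Comparing the objective at $\hat\theta$ and at $\theta$ therefore gives $\frac1K\sum_k|F_{\hat\theta}(w^k)-y_k|\le3\varepsilon(x)$. Hence $\frac1K\sum_k|F_{\hat\theta}(w^k)-F_\theta(w^k)|\le4\varepsilon(x)$.

Let $q=q_{\hat\theta,\theta}$. On $\mathcal W$,
$$\tfrac14|F_{\hat\theta}-F_\theta|\le|q|\le\tfrac94|F_{\hat\theta}-F_\theta|,$$
so $\frac1K\sum_k|q(w^k)|\le9\varepsilon(x)$. Now (7) and (8) yield
$$\|F_{\hat\theta}-F_\theta\|_2\le C\varepsilon(x),\qquad\sup_{\mathcal W}|F_{\hat\theta}-F_\theta|\le CM\varepsilon(x).$$
Finally, $\mathbb E\,\varepsilon(X)\le\rho$ by (3). ∎

### B.2 Optimality

*Proof of Theorem 3.2.* Let $\tau=M\rho/2\le1/2$, and let $X=\sigma$ be uniform on $\{-1,1\}^M$. Define $\mathcal D$ and $\mathcal D'$ by normalizing the following pairs to obtain their profiles at $\sigma$:
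$$\Big(\frac{b_0}2+\frac\sigma8,\ b_0\Big),\qquad\Big(\frac{b_0+\tau\sigma}2+\frac\sigma8,\ b_0+\tau\sigma\Big).$$
Both pairs satisfy $0\le a\le b$. The two distributions have the same law of $X$. By symmetry under permutations of the groups, both have uniform $p$.

Put $r=\sigma(w)/b_0(w)\in[-1,1]$. Then
$$\eta_w(\sigma)-\eta'_w(\sigma)=\frac r8-\frac r{8(1+\tau r)}=\frac{\tau r^2}{8(1+\tau r)}\in\Big[\frac{\tau r^2}{12},\frac{\tau r^2}4\Big].$$
For each fixed $w\in\mathcal W$, we have $\mathbb E\,r^2=\sum_gw_g^2/(\sum_gw_g)^2\le3/M$. So the estimates $\hat\eta_k=\eta_{w^k}$ satisfy (3) under both distributions, and the procedure receives the same input in both cases.

For each $\sigma$, one of the two weights $w=\mathbf 1\pm\sigma/2$ has $|\sigma(w)|\ge M/2$, and hence $|r|\ge1/3$. Thus $\sup_{w\in\mathcal W}|\eta_w(\sigma)-\eta'_w(\sigma)|\ge\tau/108$ for every $\sigma$. By the triangle inequality, the expected error under one of the two distributions is at least $\tau/216=M\rho/432$. ∎

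## C Proofs for Section 5

### C.1 Recovering the profile

*Proof of Lemma 2.* Let $\Delta=\sup_{\mathcal W}|F_\theta-F_{\theta'}|$, $c=a(\mathbf 1)$ and $\alpha=a-cb$. Define $c'$ and $\alpha'$ likewise. On the cube $\|z\|_\infty\le1/2$,
$$F_\theta(\mathbf 1+z)=c+\frac{\alpha(z)}{1+b(z)}.$$
Taking $z=0$ gives $|c-c'|\le\Delta$. Clearing denominators then gives $|\alpha(1+b')-\alpha'(1+b)|\le5\Delta$ on the cube. The odd and even parts in $z$ obey the same bound:
$$|\alpha-\alpha'|\le5\Delta,\qquad|\alpha b'-\alpha'b|\le5\Delta.$$
Since $|b|\le1/2$ on the cube, $|\alpha\,(b'-b)|\le8\Delta$ there.

Any two linear forms on the cube satisfy $\max|uv|\ge\frac18\max|u|\max|v|$. To see this, normalize both maxima to $1$, and pick $z,z'$ with $u(z)=v(z')=1$. The claim holds if $|v(z)|\ge1/4$ or $|u(z')|\ge1/4$. Otherwise $uv\ge9/64$ at the midpoint of $z$ and $z'$.

The maxima of $|\alpha|$ and $|b'-b|$ are $\kappa(\theta)/2$ and $\|b-b'\|_1/2$. Hence $\kappa(\theta)\|b-b'\|_1\le256\Delta$. Moreover,
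$$a-a'=(\alpha-\alpha')+(c-c')b+c'(b-b')$$
and $\|\alpha-\alpha'\|_1\le10\Delta$, so $\|a-a'\|_1\le11\Delta+\|b-b'\|_1$. As $\kappa(\theta)\le2$, we obtain $\kappa(\theta)\|\theta-\theta'\|_1\le534\Delta$. ∎

### C.2 Solving the original problem

*Proof of Theorem 4.1.* With exact inputs, completeness gives $F_{\hat\theta(X)}=F_{\theta(X)}$. Lemma 2 then gives $\hat\theta(X)=\theta(X)$ almost surely. So the conditional law of $(G,Y)$ given $X$ is a measurable function of $\boldsymbol\eta(X)$. In other words, $X$ and $(G,Y)$ are independent given $\boldsymbol\eta(X)$.

We apply the Rao–Blackwell argument. For a solution $h$ of (P), put
$$\tilde h=\mathbb E[h(X)\mid\boldsymbol\eta(X)]=\mathbb E[h(X)\mid\boldsymbol\eta(X),G,Y].$$
The predictors $h$ and $\tilde h$ have the same mean in every group, so $\mathcal C(\tilde h)=\mathcal C(h)$. Jensen's inequality gives $R(\tilde h)\le R(h)$. ∎

*Proof of Theorem 4.2.* We always have $\|\hat\theta-\theta\|_1\le4$. Use this bound where $\kappa<\kappa_0$, and use Lemma 2 with Theorem 3.1 elsewhere. This gives $\mathbb E\|\hat\theta(X)-\theta(X)\|_1\le\xi$.

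Replacing $\hat\theta$ by $\theta$ in the definitions of $\hat R$ and $\hat{\mathcal C}$ gives $R$ and $\mathcal C$. Since $w_g/p(w)\le3$ on $\mathcal W$, every $h$ satisfies
$$|\hat R(h)-R(h)|\le\xi,\qquad\Big|\sqrt{\hat{\mathcal C}(h)}-\sqrt{\mathcal C(h)}\Big|\le3\xi.$$
The bound on $\mathcal C(\hat h)$ follows.

Let $h$ solve (P). Put $\lambda=\sqrt\delta/(\sqrt\delta+3\xi)$ and $h_\lambda=\lambda h+(1-\lambda)t$. Then $\hat{\mathcal C}(h_\lambda)=\lambda^2\hat{\mathcal C}(h)\le\delta$, so $\hat R(\hat h)\le\hat R(h_\lambda)$. Since the loss is convex and bounded by one,
$$R(\hat h)\le R(h_\lambda)+2\xi\le R^\star+(1-\lambda)+2\xi\le R^\star+2\xi+3\xi/\sqrt\delta.\qquad∎$$
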